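# A sharp convergence criterion for stochastic coordinate descent inertial iterations of quasi-nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how much inertia a Krasnosel'skii-Mann iteration can carry when an i.i.d. random set of blocks is updated at each step and the operator is continuous and quasi-nonexpansive on a finite-dimensional space. To every stationary multi-step inertial scheme with summable memory we attach an explicit number $\mu$. If $\mu>0$, the iterates converge almost surely. If $\mu<0$, a suitable $C^\infty$ operator sends them to infinity with probability as close to one as desired, provided the dimension is at least two, the sampled sets are nonempty, and the scheme uses its newest residual without delay. Under the same provisos we find the exact worst-case sum of squared residuals for $\mu\ge0$.

For the one-step iteration of Wen, Tang and Peng, with inertia $0<\alpha<1$ and largest activation probability $p<1$, the resulting exact condition on the relaxation is

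$$\rho\le\frac{(1-\alpha)(1-\tau)}{1-\tau+2\alpha\tau},\qquad \tau=\alpha\sqrt{\frac{p}{1-\alpha^2+p\alpha^2}}.$$

Finally, this condition is also exact for the block-coordinate inertial proximal point algorithm with history-dependent step sizes, when a most frequently activated block has dimension at least two. We do not claim optimality for a single fixed nonexpansive operator.

**MR(2020) Subject Classification** 47H09, 47J26, 90C25, 93E15

## 1 Introduction

Our aim is to determine the admissible parameters of inertial random-coordinate methods for the problem

$$\text{find } x\in\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_J\ \text{ such that }\ Tx=x,\tag{1.1}$$

where the $\mathcal Z_j$ are Euclidean spaces and $T$ is continuous and quasi-nonexpansive. The basic method is

$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k+\rho_k\,\Xi^{k+1}(Tw^k-w^k),\tag{1.2}$$

where $\Xi^{k+1}$ projects onto a random set of blocks. It adds inertia to the iterations of [3, 4].

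Wen, Tang and Peng [1, Theorem 5.1] state that (1.2) converges for nonexpansive $T$ under the deterministic parameter condition of [6], and they build their minibatch and distributed algorithms on this statement. Their argument uses only continuity and quasi-nonexpansiveness, and the sequel [2] works with quasi-nonexpansive operators. This class therefore sets the limit of their approach.

The paper makes three contributions.

(I) We give a criterion for all stationary multi-step inertial schemes with summable memory (Theorems 3.1 and 3.2). Under the provisos in the abstract, it decides convergence except in one borderline case. It also gives the exact worst-case sum of squared residuals, which every nonzero memory makes larger than for the best inertia-free scheme.

Sufficient conditions for deterministic multi-step schemes appear in [9]. Mean-square conditions of a related kind are expressed by matrix inequalities in [11, 12]. What is new here is an explicit formula for the relevant constant and a converse in which one smooth operator makes most sample paths diverge. Repeating an unfavourable input is an idea from necessity proofs in robust control [13, 14].

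(II) We solve the one-step case (1.2) in closed form, including the boundary when $p<1$ (Theorem 4.1). Without sampling, the best condition known to us is $\rho<(1-\alpha)^2/(1-\alpha+2\alpha^2)$ [7, 8], which contains the bound $\alpha<1/3$ of [5]. Our range agrees with it at $p=1$ and is strictly larger for $p<1$. We know of no earlier condition for (1.2) that uses the sampling probabilities. The recent work [10] concerns a different model, with noisy evaluations of the whole operator.

(III) We show that the same threshold governs a family of linear nonexpansive operators. Beyond it, the inertial block-coordinate proximal point algorithm can diverge almost surely on a skew operator when its step sizes depend on past samples (Theorem 5.1).

The operators in (I) are smooth, but we prove no global Lipschitz bound for them, and those in (III) change with the step size. Neither example is a single fixed nonexpansive operator.

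Section 2 fixes the notation. Section 3 proves the general criterion, Section 4 treats one inertial term, and Section 5 gives the application to the proximal point algorithm.

## 2 Preliminaries

The spaces $\mathcal Z_j$ are nonzero and finite-dimensional, and $\mathcal Z$ carries the product inner product.

**Assumption 2.1.** The sets $\zeta^1,\zeta^2,\ldots\subset\{1,\ldots,J\}$ are i.i.d., and $p_j=\mathbb P(j\in\zeta^1)>0$ for every $j$.

Let $\Xi^k$ be the orthogonal projection onto the blocks in $\zeta^k$. Let $\mathcal F_k=\sigma(\zeta^1,\ldots,\zeta^k)$, with $\mathcal F_0$ trivial, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Each $\mathcal F_k$ is finite, so adapted variables are integrable. As in [3, 4], put $\|x\|_*^2=\sum_j\|x_j\|^2/p_j$. For $\mathcal F_k$-measurable $x$ and $d$,

$$\mathbb E_k\|x+\Xi^{k+1}d\|_*^2=\|x\|_*^2+2\langle x,d\rangle+\|d\|^2.\tag{2.1}$$

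**Definition 2.1.** An operator $T$ with a fixed point is *quasi-nonexpansive* if $\|Tx-x^*\|\le\|x-x^*\|$ for every $x$ and every fixed point $x^*$. With $r=x-Tx$, this reads

$$2\langle x-x^*,r\rangle\ge\|r\|^2.\tag{2.2}$$

We write $\mathcal S$ for the class of $C^\infty$ maps with $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$. These maps are quasi-nonexpansive.

The convergence results allow the operator to vary.

**Assumption 2.2.** At step $k$ the operator is $T_k=T_{\lambda_k}$, where $(\lambda_k)$ is adapted with values in a compact metric space. The map $(\lambda,x)\mapsto T_\lambda x$ is continuous, and all $T_\lambda$ are quasi-nonexpansive with the same fixed point set $F\neq\emptyset$.

The next assumption is used only for examples.

**Assumption 2.3.** $\dim\mathcal Z\ge2$, and $\zeta^1\ne\emptyset$ almost surely.

**Lemma 2.1** ([16]). *Let $V_k,\varepsilon_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k+\varepsilon_k$ and $\sum_k\mathbb E\varepsilon_k<\infty$. Then $V_k$ converges almost surely.*

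**Lemma 2.2** (strong law for martingales). *The averages of a martingale difference sequence with bounded second moments tend to zero almost surely.*

**Lemma 2.3** (Brickman [17]). *For two real quadratic forms $Q_1,Q_2$ on $\mathbb R^K$, $K\ge3$, the set $\{(Q_1(a),Q_2(a)):\|a\|=1\}$ is convex.*

**Lemma 2.4.** *Let $\phi_k$ be random functions on $F$ with a common Lipschitz constant. If $\phi_k(x^*)$ converges almost surely for each $x^*\in F$, then almost surely it converges for all $x^*\in F$.*

*Proof.* Apply the hypothesis to a countable dense subset of $F$. ∎

## 3 A multi-step inertial coordinate algorithm

### 3.1 Derivation of the algorithm

Write $v^k=x^k-x^{k-1}$ and $r^k=w^k-T_kw^k$. A multi-step version of (1.2), started with $v^k=0$ for $k\le0$, is

$$w^k=x^k+\sum_{i=1}^{n}\nu_iv^{k+1-i},\qquad v^{k+1}=\sum_{i=1}^{n}\theta_iv^{k+1-i}-\rho\,\Xi^{k+1}r^k.\tag{3.1}$$

Suppose that $\rho>0$ and that the zeros of $t^n-\sum_i\theta_it^{n-i}$ lie in the open unit disc. Solving the linear recursion shows that a sampled residual moves $w$, after $m$ steps, by a multiple $-(\gamma-g_m)$ of itself. Here $\gamma=\rho/(1-\sum_i\theta_i)>0$, and $g_m$ decays geometrically. Thus (3.1) is an instance of the following scheme.

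> **Algorithm 1.** Fix $\gamma>0$, a real sequence $g=(g_m)_{m\ge1}$ with $\|g\|_1<\infty$, and $z^0=w^0\in\mathcal Z$. For $k\ge0$, compute
>
> $$y^k=\sum_{m=1}^kg_m\Xi^{k-m+1}r^{k-m},\qquad w^k=z^k+y^k,$$
>
> $$r^k=w^k-T_kw^k,\qquad z^{k+1}=z^k-\gamma\,\Xi^{k+1}r^k.$$

In (3.1), the difference $x^k-w^k$ is bounded if the residuals are bounded, and tends to zero if they do. The condition $g_1\ne\gamma$ says that $r^k$ already affects $w^{k+1}$. For (3.1) it means $\nu_1\neq-1$.

For $a=(a_l)_{l\ge1}\in\ell^2$, put $G(a)=2\sum_{l,m\ge1}g_ma_la_{l+m}$. Define

$$\Lambda(p)=\sup_{\|a\|_2=1}\Big\{p\,G(a)+2\sqrt{p(1-p)}\,|\langle g,a\rangle|\Big\},\qquad \mu=1-\gamma-\max_j\Lambda(p_j).\tag{3.2}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mu>0$. Then $w^k$ converges almost surely to a point of $F$, and for every $x^*\in F$,*

$$\sum_{k\ge0}\mathbb E\|r^k\|^2\le\frac{\|w^0-x^*\|_*^2}{\gamma\mu}.\tag{3.3}$$

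**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold, and let $g_1\ne\gamma$. Consider Algorithm 1 with a single operator $T_k\equiv T$.*

*(i) If $\mu<0$, then for every $\varepsilon>0$ there are $T\in\mathcal S$, $w^0\in\mathcal Z$ and $c>0$ such that, with probability at least $1-\varepsilon$, we have $\|w^k\|\ge c\sqrt k$ for all $k$.*

*(ii) If $\mu\ge0$, then, with $1/0=\infty$,*

$$\sup_{T\in\mathcal S,\ w^0\ne0}\ \frac{\sum_k\mathbb E\|r^k\|^2}{\|w^0\|_*^2}=\frac1{\gamma\mu}.$$

In particular, correlations between the activations of different blocks play no role. The examples exist even for two scalar blocks.

### 3.2 Proof of convergence

Fix a block $j$, and write $p=p_j$, $q=1-p$ and $\xi_k=\mathbf 1_{\{j\in\zeta^k\}}$. For an adapted real sequence $s=(s_k)_{k\ge0}$, put

$$y_k=\sum_{m=1}^kg_m\xi_{k-m+1}s_{k-m},\qquad N(s)=\sum_k\mathbb Es_k^2,\qquad Q(s)=2\sum_k\mathbb E[s_ky_k].$$

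Young's inequality gives $N(y)\le\|g\|_1^2N(s)$. Hence $Q$ is a continuous quadratic form for the norm $N^{1/2}$.

**Lemma 3.1.** *The supremum of $Q(s)/N(s)$ over adapted $s$ with $0<N(s)<\infty$ is $\Lambda(p)$. It is approached by sequences that depend only on $\xi_1,\xi_2,\ldots$ and vanish after a deterministic time.*

*Proof.* Put $n_0=0$ and $n_i=(\xi_i-p)s_{i-1}$ for $i\ge1$. These are martingale differences, and $\sum_i\mathbb En_i^2=pqN(s)$. For $i\ge0$, define a random vector $d^i$ by

$$d^i_l=\mathbb E_is_{i+l-1}-\mathbb E_{i-1}s_{i+l-1}\qquad(l\ge1),$$

with the convention $\mathbb E_{-1}=0$. Then $s_k=\sum_{i\le k}d^i_{k-i+1}$, and entries with different upper indices are orthogonal in $L^2$. Therefore

$$\sum_i\mathbb E\|d^i\|_2^2=N(s),\qquad \sum_k\mathbb E[s_ks_{k+m}]=\sum_{i,l}\mathbb E[d^i_ld^i_{l+m}],\qquad \mathbb E[n_is_{i+m-1}]=\mathbb E[n_id^i_m].$$

Substituting $\xi_is_{i-1}=ps_{i-1}+n_i$ into $Q$ gives

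$$Q(s)=\sum_{i\ge0}\mathbb E\big[p\,G(d^i)+2n_i\langle g,d^i\rangle\big].\tag{3.4}$$

For the upper bound, by continuity we may assume that $N(s)=1$ and that $s_k=0$ for $k\ge K$, where $K\ge3$. Then $d^i\in\mathbb R^K$. The Cauchy-Schwarz inequality gives

$$Q(s)\le pX+2\sqrt{pqY},\qquad X=\sum_i\mathbb E\,G(d^i),\qquad Y=\sum_i\mathbb E\langle g,d^i\rangle^2.$$

The pair $(X,Y)$ is a convex combination of pairs $(G(a),\langle g,a\rangle^2)$ with $a$ a unit vector of $\mathbb R^K$. By Lemma 2.3 it is itself such a pair. Hence $Q(s)\le\Lambda(p)$.

For the lower bound, take a unit vector $a\in\ell^2$, with its sign chosen so that $\langle g,a\rangle\ge0$. If $p=1$, use $s_k=a_{k+1}$. If $p<1$, fix $0<\theta<1$ and define recursively

$$s_0=1,\qquad s_k=\frac{\theta}{\sqrt{pq}}\sum_{m=1}^ka_mn_{k-m+1}\quad(k\ge1).$$

This is a recursion of linear ARCH type [15]. Orthogonality gives $\mathbb Es_k^2=\theta^2\sum_{m\le k}a_m^2\mathbb Es_{k-m}^2$, so $N(s)=1/(1-\theta^2)$. Also $d^0=(1,0,\ldots)$, and $d^i=\theta n_ia/\sqrt{pq}$ for $i\ge1$. By (3.4),

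$$Q(s)/N(s)=\theta^2p\,G(a)+2\theta\sqrt{pq}\,\langle g,a\rangle.$$

Take $\theta$ close to $1$, and then truncate $s$ at a large time. ∎

*Proof of Theorem 3.1.* Let $x^*\in F$. By (2.1) and (2.2),

$$\mathbb E_k\|z^{k+1}-x^*\|_*^2\le\|z^k-x^*\|_*^2+\gamma\big(2\langle y^k,r^k\rangle-(1-\gamma)\|r^k\|^2\big).\tag{3.5}$$

Take expectations and sum over $k<K$. Apply Lemma 3.1 to each coordinate of the truncated sequence $(r^k)_{k<K}$, in orthonormal bases of the blocks. This yields

$$\gamma\mu\sum_{k<K}\mathbb E\|r^k\|^2\le\|w^0-x^*\|_*^2,$$

which proves (3.3).

Young's inequality now gives $\sum_k\mathbb E\|y^k\|^2<\infty$. Thus $r^k\to0$ and $y^k\to0$ almost surely. By (3.5) and Lemmas 2.1 and 2.4, almost surely $\|z^k-x^*\|_*$ converges for every $x^*\in F$.

On such a path, some subsequence of $(\lambda_k,w^k)$ converges to a point $(\lambda,\bar x)$. Continuity gives $T_\lambda\bar x=\bar x$, so $\bar x\in F$. The limit of $\|z^k-\bar x\|_*$ must then be zero, and $w^k\to\bar x$. ∎

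### 3.3 Construction of the examples

The examples use two coordinates. The first stays bounded, although for $\mu<0$ the operator contracts it on average. The resulting slack in (2.2) is spent on enlarging the second. We first prescribe the residuals as functions of the sampling history, and then realize them by one operator.

Choose a block $j$ attaining the maximum in (3.2), and keep the notation of Section 3.2. For an adapted real sequence $s$, put

$$z_k=-\gamma\sum_{l<k}\xi_{l+1}s_l,\qquad w_k=z_k+y_k,\qquad \sigma_k=2w_ks_k-s_k^2.$$

**Lemma 3.2.** *For every $\mu'>\mu$ there are an adapted sequence $s$ and a number $\kappa>0$ such that $s_k$ and $w_k$ are bounded by a deterministic constant and, almost surely,*

$$\frac1k\sum_{l<k}s_l^2\to\kappa,\qquad \liminf_{k\to\infty}\frac1k\sum_{l<k}\sigma_l\ge-\mu'\kappa.$$

*Proof.* We first build one cycle. Lemma 3.1 gives a sequence $s$, vanishing from some time $M$ on, with

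$$Q(s)-(1-\gamma)N(s)>-\mu'N(s).\tag{3.6}$$

Let $D=\sum_{k<M}\xi_{k+1}s_k$, which is bounded. For an integer $L\ge1$, let $\ell$ be the first time at which $\xi_{M+1}+\cdots+\xi_\ell=L$. Redefine $s_k=-D/L$ for $M\le k<\ell$. Then $z_k=0$ for $k\ge\ell$, and both $s$ and $z$ are bounded. The change in $s$ has squared norm $\mathbb ED^2/(Lp)$, so (3.6) survives for large $L$. Fix such an $L$, and call the resulting sequence $\hat s$.

For any adapted sequence,

$$\mathbb E_kz_{k+1}^2-z_k^2=-\gamma p\,(2z_ks_k-\gamma s_k^2).$$

For $\hat s$, the variables $z_k$ tend to zero boundedly. Summing this identity therefore gives

$$\mathbb E\sum_k\sigma_k=Q(\hat s)-(1-\gamma)N(\hat s)>-\mu'N(\hat s).\tag{3.7}$$

Now run such cycles one after another, each driven by its own activations and multiplied by a sign. Suppose a cycle starts at time $t$. Earlier cycles contribute to $w_{t+l}$ a bounded, $\mathcal F_t$-measurable amount $h_l$. Choose the sign so that $\pm\sum_lh_l\,\mathbb E\hat s_l\ge0$. By (3.7), the sum of the $\sigma_k$ over this cycle then has conditional mean at least $-\mu'N(\hat s)$.

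Since $z$ returns to zero after every cycle, the sequences $s,z,y,\sigma$ are all bounded. The cycle lengths are i.i.d. with finite variance, and so are the sums of $s_k^2$ over cycles. The strong law and Lemma 2.2 give both conclusions along the ends of cycles, with $\kappa=N(\hat s)/\mathbb E\ell$. They extend to all $k$, because the summands are bounded and the $n$th cycle has length $o(n)$ almost surely. ∎

A *history* is a finite sequence $\omega$ of values of $\zeta^1$, each of positive probability. Its length is $|\omega|$. A *tree* is a nonempty set of histories closed under taking prefixes. Given $w^0$ and vectors $r_\omega$ indexed by a tree, the linear formulas of Algorithm 1 define points $w_\omega$.

**Lemma 3.3.** *Let Assumption 2.3 hold, and let $g_1\ne\gamma$. Suppose that the $r_\omega$ are bounded, that*

$$2\langle w_\omega,r_\omega\rangle-\|r_\omega\|^2\ge\delta>0$$

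*on the tree, and that each bounded set contains $w_\omega$ for only finitely many $\omega$. Then for every $\eta>0$ there is $T\in\mathcal S$ whose iterates and residuals in Algorithm 1 are within $\eta$ of $w_\omega$ and $r_\omega$ along every history in the tree.*

*Proof.* We choose $\tilde r_\omega$ within $\eta'2^{-|\omega|}$ of $r_\omega$ so that the resulting points $\tilde w_\omega$ are pairwise distinct. Treat the histories one at a time, in order of length. When $\omega$ is treated, only finitely many points have been determined. Its children satisfy

$$\tilde w_{\omega\vartheta}=c_\omega-(\gamma-g_1)\Xi_\vartheta\tilde r_\omega,$$

where $c_\omega$ is already fixed and $\Xi_\vartheta$ projects onto the blocks in $\vartheta$. These projections are nonzero and pairwise distinct. A coincidence between two children, or between a child and an earlier point, therefore confines $\tilde r_\omega$ to a proper affine subspace. Choose $\tilde r_\omega$ outside these finitely many subspaces.

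Uniformly on the tree, $\|\tilde w_\omega-w_\omega\|=O(\eta')$ and $\|w_\omega\|=O(1+|\omega|)$. Hence the left side of the assumed inequality changes by $O(\eta')$. For small $\eta'$ the errors are below $\eta$, and

$$\|\tilde w_\omega-\tilde r_\omega\|<\|\tilde w_\omega\|.$$

Each bounded set contains finitely many of the $\tilde w_\omega$. So we can choose a locally finite family of disjoint closed balls $B_\omega$, centred at these points, with $\|x\|>\|\tilde w_\omega-\tilde r_\omega\|$ on $B_\omega$. Take smooth functions $0\le\phi_\omega\le1$ supported in $B_\omega$, with $\phi_\omega(\tilde w_\omega)=1$, and define

$$Tx=\sum_\omega\phi_\omega(x)(\tilde w_\omega-\tilde r_\omega).$$

Then $T\in\mathcal S$ and $\tilde w_\omega-T\tilde w_\omega=\tilde r_\omega$. By induction, Algorithm 1 produces exactly these points along the tree. ∎

*Proof of Theorem 3.2.* Choose a unit vector $e$ in block $j$ and a unit vector $e'\perp e$ in some block $j'$, possibly equal to $j$. Write $p'=p_{j'}$ and $\xi'_k=\mathbf 1_{\{j'\in\zeta^k\}}$. Fix $\mu'>\mu$, take $s$ from Lemma 3.2, and fix $\delta>0$ and $\varepsilon\in(0,1)$. Put

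$$S_k=\gamma\sum_{l<k}\xi'_{l+1}(\sigma_l-2\delta),\qquad \chi=-\gamma p'(\mu'\kappa+3\delta).$$

Lemmas 2.2 and 3.2 give $\liminf S_k/k>\chi$ almost surely. Hence there is $A_0\geq0$ such that the event

$$S_k\ge\chi k-A_0\quad\text{for all }k\tag{3.8}$$

has probability at least $1-\varepsilon$.

Start at $w^0=b_0e'$ and prescribe

$$r^k=s_ke+t_ke',\qquad t_k=\frac{2\delta-\sigma_k}{2b_k},\qquad b_{k+1}=b_k-\gamma\xi'_{k+1}t_k.$$

Thus $b_k$ is the $e'$-coordinate of $z^k$. Expanding $b_{k+1}^2$ shows that, as long as the recursion is defined,

$$b_k^2\ge b_0^2+S_k.\tag{3.9}$$

Suppose that $|b_l|\ge H$ for all $l\le k$. Then $t_k$ and the $e'$-coordinate $y'_k$ of $y^k$ are $O(1/H)$, uniformly in $k$ and in the history. For a sufficiently large fixed $H$ it follows that

$$2\langle w^k,r^k\rangle-\|r^k\|^2=2\delta+2y'_kt_k-t_k^2\ge\delta,\qquad |y'_k|\le H/4.\tag{3.10}$$

(i) Choose $\mu'<0$, and take $\delta$ so small that $\chi>0$. Put $b_0^2=H^2+A_0$. Use the tree of histories that satisfy the inequality in (3.8) up to their length. By induction and (3.9), we have $b_k^2\ge H^2+\chi k$ on this tree.

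The hypotheses of Lemma 3.3 therefore hold. With $\eta=H/4$, it gives $T\in\mathcal S$ such that $\|w^k\|\ge\frac12\sqrt{H^2+\chi k}$ for all $k$ on the event (3.8).

(ii) Here $\chi<0$. Fix a horizon $K$, put $b_0^2=H^2+A_0+|\chi|K$, and cut the same tree at length $K$. Then $|b_k|\ge H$ on this finite tree. Apply Lemma 3.3 with $\eta=1/K$. On the event (3.8), we have $\|r^k\|\ge|s_k|-1/K$ for $k<K$. Lemma 3.2 and bounded convergence give, as $K\to\infty$,

$$\sum_{k<K}\mathbb E\|r^k\|^2\ge(1-\varepsilon)\kappa K-o(K).$$

Since $\|w^0\|_*^2=b_0^2/p'$, the supremum in (ii) is at least

$$\frac{(1-\varepsilon)\kappa}{\gamma(\mu'\kappa+3\delta)}.$$

Let $\varepsilon,\delta\downarrow0$, and then $\mu'\downarrow\mu$. For $\mu>0$, the reverse inequality is (3.3). ∎

### 3.4 Connections to other algorithms

When $g=0$, Algorithm 1 is the randomized Krasnosel'skii-Mann iteration of [3, 4], and $\mu=1-\gamma$. The constant in (3.3) is then smallest at $\gamma=1/2$, where it equals $4$.

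If some $g_m\ne0$, a vector $a$ supported on the positions $1$ and $m+1$ gives $\Lambda(p)\ge p|g_m|>0$. Under the hypotheses of Theorem 3.2, every nonzero memory thus forces $\gamma<1$ for guaranteed convergence, and makes the worst-case constant exceed $4$.

For $p=1$ we have $\Lambda(1)=2\max_t\sum_mg_m\cos mt$, and $\mu>0$ is the classical circle criterion. At the other extreme, the bound $|G(a)|\le2\|g\|_1\|a\|_2^2$ gives

$$\Lambda(p)=2\sqrt p\,\|g\|_2+O(p)\qquad(p\to0).$$

By (3.4), deterministic sequences $s$ produce only $O(p)$. The leading term comes from residuals that depend on the sampling history.

For $n=1$ in (3.1), with $\theta_1=\alpha$ and $\nu_1=\nu$, we get

$$\gamma=\frac\rho{1-\alpha},\qquad g_m=\beta\alpha^{m-1},\qquad \beta=\gamma\big(\alpha-\nu(1-\alpha)\big).\tag{3.11}$$

This includes the heavy ball scheme ($\nu=0$) and iteration (1.2) ($\nu=\alpha$).

**Lemma 3.4.** *If $g_m=\beta\alpha^{m-1}$ with $|\alpha|<1$ and $\beta\neq0$, then $\Lambda(p)$ is the positive root of*

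$$(1-\alpha^2)\Lambda^2=4p\beta(\alpha\Lambda+\beta).\tag{3.12}$$

*Proof.* Let $N(s)=1$. Since $y_0=0$ and $y_{k+1}=\alpha y_k+\beta\xi_{k+1}s_k$, summing second moments gives

$$(1-\alpha^2)N(y)=p\alpha\beta\,Q(s)+p\beta^2.$$

Together with $Q(s)^2\le4N(y)$, this bounds $Q(s)$ by the positive root. Lemma 3.1 gives the same bound for $\Lambda=\Lambda(p)$.

Conversely, insert $a_m=\sqrt{1-\theta^2}\,\theta^{m-1}$ in (3.2). After multiplication by $1-\alpha\theta$, we obtain

$$(2p\beta+\alpha\Lambda)\theta+2|\beta|\sqrt{pq}\sqrt{1-\theta^2}\le\Lambda\qquad(|\theta|<1).$$

Hence $\Lambda\ge0$ and $(2p\beta+\alpha\Lambda)^2+4pq\beta^2\le\Lambda^2$. This says that $\Lambda$ is at least the positive root. ∎

## 4 Randomized Krasnosel'skii-Mann iterations with one inertial term

From now on, $p=\max_jp_j$ and $0<\alpha<1$. Define $\tau\in(0,\alpha]$ and $\rho^*$ by

$$\frac{\tau^2}{1-\tau^2}=\frac{p\alpha^2}{1-\alpha^2},\qquad \rho^*=\rho^*(\alpha,p)=\frac{(1-\alpha)(1-\tau)}{1-\tau+2\alpha\tau}.\tag{4.1}$$

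Note that $\tau$ increases and $\rho^*$ decreases with $p$, and that $\tau<\alpha$ when $p<1$.

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(i) Let Assumption 2.2 hold. Let $(\alpha_k)$ be a deterministic nondecreasing sequence in $[0,\alpha]$, and let $(\rho_k)$ be adapted with $0<\underline\rho\le\rho_k\le\rho$. Suppose that $\rho<\rho^*$, or that $\rho=\rho^*$ and $p<1$. Then, for all $x^0$ and $x^{-1}$, iteration (1.2) with the operators $T_k$ converges almost surely to a point of $F$.*

*(ii) Let Assumption 2.3 hold, and let $\alpha_k\equiv\alpha$ and $\rho_k\equiv\rho>\rho^*$. For every $\varepsilon>0$ there are $T\in\mathcal S$ and $x^0=x^{-1}$ such that $\|x^k\|\to\infty$ with probability at least $1-\varepsilon$.*

*Proof.* (ii) In (3.11) we have $\beta=\gamma\alpha^2$ and $\gamma-g_1=\rho(1+\alpha)\ne0$. Substitution in (3.12) gives $\Lambda(p)=2\gamma\alpha\tau/(1-\tau)$, which increases with $p$. Therefore

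$$\mu=1-\rho/\rho^*.\tag{4.2}$$

Apply Theorem 3.2(i). The residuals in its construction are bounded on the event (3.8), so $x^k-w^k$ is bounded there.

(i) Put

$$c=\frac{\alpha(1+\tau)}{1-\alpha},\qquad B=\frac{c\tau}{1-\tau},\qquad u=\frac{\alpha(1-\tau)}{\tau}.$$

From (4.1) one checks that

$$\frac1{\rho^*}-1-c=B,\qquad Bu=c\alpha,\qquad c(1-\alpha^2)-\alpha(1+\alpha)=pBu^2.\tag{4.3}$$

For $x^*\in F$, let $\varphi_k=\|x^k-x^*\|_*^2$. We use an energy of the type introduced in [5]:

$$\begin{aligned}\Gamma_k(x^*)&=\varphi_k-\alpha_k\varphi_{k-1}+c\|v^k\|_*^2\\&=(1-\alpha_k)\Big\|x^k-x^*+\frac{\alpha_k}{1-\alpha_k}v^k\Big\|_*^2+\Big(c-\frac{\alpha_k}{1-\alpha_k}\Big)\|v^k\|_*^2.\end{aligned}$$

The last coefficient is at least $\alpha\tau/(1-\alpha)>0$. Thus $\Gamma_k(x^*)$ is comparable, uniformly in $k$, to $\|x^k-x^*\|^2+\|v^k\|^2$. Its square root is 1-Lipschitz in $x^*$ for $\|\cdot\|_*$.

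Let $d^k=-\rho_kr^k$, so that $v^{k+1}=\alpha_kv^k+\Xi^{k+1}d^k$. By (2.1) and (2.2),

$$\mathbb E_k\varphi_{k+1}\le(1+\alpha_k)\varphi_k-\alpha_k\varphi_{k-1}+\alpha_k(1+\alpha_k)\|v^k\|_*^2-\Big(\frac1\rho-1\Big)\|d^k\|^2,$$

$$\mathbb E_k\|v^{k+1}\|_*^2=\alpha_k^2\|v^k\|_*^2+2\alpha_k\langle v^k,d^k\rangle+\|d^k\|^2.$$

Put $u_k=u\alpha_k/\alpha\le u$ and $\epsilon=1/\rho-1/\rho^*\ge0$. Using $\alpha_k\le\alpha_{k+1}\le\alpha$, the inequality $p\|v\|_*^2\ge\|v\|^2$, and (4.3), we get

$$\begin{aligned}\mathbb E_k\Gamma_{k+1}&\le\Gamma_k-Bu^2\|v^k\|^2+2Bu_k\langle v^k,d^k\rangle-(B+\epsilon)\|d^k\|^2\\&\le\Gamma_k-B\|d^k-u_kv^k\|^2-\epsilon\|d^k\|^2.\end{aligned}\tag{4.4}$$

By Lemmas 2.1 and 2.4, almost surely $\Gamma_k(x^*)$ converges for all $x^*\in F$.

We claim that $\mathbb E\|v^k\|+\mathbb E\|d^k\|\to0$. If $\epsilon>0$, then (4.4) gives $\mathbb E\|d^k\|^2\to0$, and the claim follows from $\|v^{k+1}\|\le\alpha\|v^k\|+\|d^k\|$.

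If $\epsilon=0$ and $p<1$, put $e^k=d^k-u_kv^k$. By (4.4), $\mathbb E\|e^k\|^2\to0$. For each block $j$,

$$\mathbb E\|v_j^{k+1}\|\le(\alpha+pu)\,\mathbb E\|v_j^k\|+\mathbb E\|e^k\|.$$

Since $\tau<\alpha$,

$$pu=\frac{(1-\alpha^2)\tau}{\alpha(1+\tau)}<1-\alpha.$$

The claim follows in this case too.

Consequently, $v^k\to0$ and $r^k\to0$ almost surely along a subsequence. On almost every path the iterates are bounded, so a further subsequence converges to some $\bar x$. Assumption 2.2 gives $\bar x\in F$. The convergent sequence $\Gamma_k(\bar x)$ therefore has limit zero, and $x^k\to\bar x$. ∎

**Remark 4.1.** Part (i) contains [1, Theorem 5.1]. The condition imposed there has the form

$$(\alpha+\hat\delta\rho)\big[\alpha(1+\alpha)+\alpha\hat\delta+\theta\big]<\hat\delta(1-\rho),\qquad \hat\delta,\theta>0.$$

With $t=\alpha+\hat\delta\rho$, it implies

$$\alpha(1+\alpha)<\frac{1-\rho}{\rho}(t-\alpha)\Big(\frac1t-\alpha\Big)\le\frac{1-\rho}{\rho}(1-\alpha)^2.$$

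Since $\theta>0$, the first inequality remains strict at the supremum of the admissible $\rho$. That supremum is therefore below $\rho^*(\alpha,1)\le\rho^*(\alpha,p)$. Our proof is independent of the one in [1], whose display (5.6) equates a conditional mean with a realized increment.

**Remark 4.2.** The minibatch and distributed algorithms in [1] are derived as unrelaxed iterations of an $\tilde a$-averaged operator. Whenever the blocks are orthogonal in the metric of averagedness, part (i) applies to such an iteration with $\rho=\tilde a$. It supplies the explicit inertia condition $\tilde a\le\rho^*(\alpha,p)$ for $p<1$.

## 5 Application to the proximal point algorithm

### 5.1 Problem setting

Let $A$ be a maximally monotone operator on $\mathcal Z$ that has a zero. For $\lambda>0$, the operator $T_\lambda=2(I+\lambda A)^{-1}-I$ is nonexpansive, and its fixed points are the zeros of $A$. It is jointly continuous in $(\lambda,x)$. With these operators, (1.2) becomes the following method.

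> **Algorithm 2.** Choose $x^0=x^{-1}$, a relaxation $\rho>0$, and adapted step sizes $\lambda_k$ in a compact subset of $(0,\infty)$. For $k\ge0$, compute
>
> $$w^k=x^k+\alpha(x^k-x^{k-1}),\qquad x^{k+1}=w^k+2\rho\,\Xi^{k+1}\big((I+\lambda_kA)^{-1}w^k-w^k\big).$$

### 5.2 History-dependent step sizes

**Theorem 5.1.** *Let Assumption 2.1 hold.*

*(i) If $\rho<\rho^*$, or if $\rho=\rho^*$ and $p<1$, then Algorithm 2 converges almost surely to a zero of $A$.*

*(ii) Suppose that $\rho>\rho^*$ and that some block $j$ with $p_j=p$ has dimension at least two. Then there are a skew linear operator $A$, a starting point, and adapted step sizes taking finitely many positive values, for which $\|x^k\|$ grows exponentially almost surely.*

*Proof.* Part (i) follows from Theorem 4.1(i).

For (ii), use the notation of Section 3.2 for block $j$. By (4.2) and Lemma 3.1, there is a sequence $s$, vanishing from some time $M$ on, with $Q(s)>(1-\gamma)N(s)$. All $g_m$ are positive, so replacing $s_k$ by $|s_k|$ preserves this inequality. Adding a small constant, we may assume $s_k>0$ for $k<M$.

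Repeat this rule on consecutive windows of length $M$, each using its own activations. Earlier windows contribute nonnegatively to $y_k$. The strong law and Lemma 2.2 give a constant $\kappa>0$ such that, almost surely,

$$\liminf_{k\to\infty}\frac1k\sum_{l<k}\xi_{l+1}\big(2s_ly_l-(1-\gamma)s_l^2\big)\ge\kappa.\tag{5.1}$$

Identify a plane in block $j$ with $\mathbb C$. Let $A$ be multiplication by $i$ on this plane and zero on its orthogonal complement. Start at $x^0=1\in\mathbb C$, and put $\lambda_k=\varepsilon s_k/2$. Then

$$r^k=a_kw^k,\qquad a_k=\frac{2i\lambda_k}{1+i\lambda_k}=i\varepsilon s_k+\tfrac12\varepsilon^2s_k^2+O(\varepsilon^3).$$

All error terms here and below are uniform in $k$ and in the history.

With $z^k,y^k$ as in Algorithm 1, put $f_k=y^k/z^k$ and $m_k=z^{k+1}/z^k$. By (3.11),

$$m_k=1-\gamma\xi_{k+1}a_k(1+f_k),\qquad f_{k+1}=\frac{\alpha f_k+\beta\xi_{k+1}a_k(1+f_k)}{m_k}.$$

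For small $\varepsilon$, the bound $|f_k|\le1$ implies $m_k=1+O(\varepsilon)$ and

$$|f_{k+1}|\le\tfrac12(1+\alpha)|f_k|+O(\varepsilon).$$

Since $f_0=0$, induction shows that $z^k\neq0$ and $f_k=O(\varepsilon)$ for all $k$. It follows that

$$f_{k+1}=\alpha f_k+i\varepsilon\beta\xi_{k+1}s_k+O(\varepsilon^2),$$

and hence $f_k=i\varepsilon y_k+O(\varepsilon^2)$. Substituting this into $m_k$ gives

$$\log|m_k|^2=\gamma\varepsilon^2\xi_{k+1}\big(2s_ky_k-(1-\gamma)s_k^2\big)+O(\varepsilon^3).$$

For small fixed $\varepsilon$, (5.1) now yields $\liminf_k k^{-1}\log|z^k|>0$ almost surely. Finally, $x^k=z^k+y^k/\alpha=z^k(1+O(\varepsilon))$. ∎

**Remark 5.1.** The unrelaxed algorithm has $\rho=1/2$. The condition $1/2\le\rho^*$ is equivalent to $2\alpha+\tau\le1$. By (4.1), this means $\alpha\le\alpha^*(p)$, where $\alpha^*(p)$ is the unique root in $[1/3,1/2)$ of

$$4(1-p)\alpha^3-3\alpha+1=0.$$

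Thus $\alpha^*(1)=1/3$, the bound of [5], and $\alpha^*(1/2)=(\sqrt3-1)/2$. As $p\to0$,

$$\alpha^*(p)=\tfrac12-\sqrt{p/12}+O(p).$$

## 6 Conclusion

For continuous quasi-nonexpansive operators, and under the hypotheses of Theorem 3.2, the sign of $\mu$ decides whether a stationary inertial random-coordinate scheme always converges, apart from the case $\mu=0$. For one inertial term and $p<1$, that case is settled too, and the exact range is $\rho\le\rho^*(\alpha,p)$. This enlarges the range stated in [1], and no argument that uses only continuity and comparison with fixed points can enlarge it further. Convergence at $\mu=0$ for a general memory, and sharpness among globally Lipschitz quasi-nonexpansive operators, are not settled here.
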